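# Loose Empirical Risk Minimization for Combinations of Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Van Horn and Martinez extended Occam's Razor to Haussler's learning model by means of loose ERM algorithms. On $m$ examples, such an algorithm must match the best empirical risk attainable at size $s$, but may use size $p(s)m^a$. We ask whether the main application of the original razor, learning combinations of concepts from an arbitrary class of finite VC dimension, extends as well. We prove that it does: arbitrary functions of $s$ such concepts have a polynomial-time loose ERM algorithm for every exponent $a>0$. For classification we also give a polynomial-time learner that reaches excess risk $\epsilon$ from $\mathrm{poly}(s)\epsilon^{-2}$ examples.

## 1. Introduction

An Occam theorem is useful to the extent that Occam algorithms can be found. Blumer et al. [4] supplied a general source of them. Let $C$ be any class of finite VC dimension for which consistent hypotheses can be found efficiently. If $m$ examples are consistent with a union of $s$ members of $C$, then greedy set cover finds a consistent union of $O(s\log m)$ members.

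Van Horn and Martinez [17] proved an Occam theorem for Haussler's model [10], where no hypothesis need fit the data. They replaced Occam algorithms with *loose ERM algorithms*, but did not exhibit a class for which the looseness makes a hard problem tractable. Their definition is demanding. The hypothesis may grow sublinearly with the sample, but no excess empirical risk at all is tolerated.

In this paper we ask whether every class $C$ covered by Blumer et al. gives rise to a loose ERM algorithm, and how large its exponent $a$ must be. Greedy covering no longer works, and standard tools suggest an exponent that approaches 1 as the dimension of $C$ grows. We show that every positive exponent is attainable, whatever the dimension. The comparison hypothesis may be any function of $s$ concepts, and the result covers zero-one, absolute and square loss.

## 2. Background

### 2.1. Haussler's Model and Loose ERM Algorithms

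Examples $(x,y)\in X\times Y$ are drawn independently from an arbitrary distribution $D$. A hypothesis maps $X$ to a decision space $Y'$, and $l:Y'\times Y\to[0,M]$ is the loss function. The *risk* $\mathbf r(h)$ is the expected value of $l(h(x),y)$, and the *empirical risk* $\hat{\mathbf r}(h)$ is its average over the sample. By $\mathrm{pdim}(H)$ we mean the pseudodimension of the functions $(x,y)\mapsto l(h(x),y)$ with $h\in H$. The usual measurability assumptions are made throughout.

A nested sequence $H=(H_i)_{i\ge1}$ is *stratified by dimension* if $\mathrm{pdim}(H_i)\le i$ for all $i$. The size $\mathrm{siz}(h)$ is the least $i$ with $h\in H_i$. Let $p\ge1$ be monotonic and polynomially bounded, and let $0\le a<1$. A *loose ERM algorithm with bound* $p(s)m^a$ receives $m$ examples and an integer $1\le i\le m$. It returns some $h\in H_i$ such that

$$\hat{\mathbf r}(h)\le\hat{\mathbf r}(h')\quad\text{whenever}\quad p(\mathrm{siz}(h'))\,m^a<i+1 .$$

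Theorem 5 of [17] turns such an algorithm into a learner, by choosing $i$ on a hold-out set. With confidence $1-\delta$, this learner attains risk at most

$$\frac{1+\alpha}{1-\alpha}\inf_{h\in H_n}\mathbf r(h)+\frac{\alpha\nu}{1-\alpha}$$

from a number of examples that is

$$O\left((\alpha^2\nu)^{-1}\ln\delta^{-1}+\left((\alpha^2\nu)^{-1}p(n)\ln(\alpha\nu)^{-1}\right)^{\frac1{1-a}}\right).\tag{1}$$

### 2.2. Earlier Work on Combinations of Concepts

The closest results are the composition theorems of Ben-David, Bshouty and Kushilevitz [2], Bshouty [5], and Bshouty and Mazzawi [6]. These learn arbitrary functions of concepts from a class of constant VC dimension. They assume a target of that form, in some cases corrupted by noise, and do not match the optimal empirical risk on arbitrary samples. Algorithms for arbitrary samples are known for particular classes, such as piecewise functions on the line [13] and convex polygons (see [8]). These rely on the geometry of the class.

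For a general class, let $d$ be the VC dimension and $d^*$ that of the dual class. Two baselines follow from known tools. One can approximate the class to within $\epsilon/s$ by a finite family and choose a decision in each resulting cell. This gives excess risk $\epsilon$ from $(s/\epsilon)^{O(dd^*)}$ examples. One can also arrange the sample along a path of low crossing number [7], which fits the data with about $s\,m^{1-1/d^*}$ pieces. We know of no earlier polynomial-time result for general classes in which the exponent of $m$, or of $1/\epsilon$, is independent of the dimension.

## 3. Summary of Results

We first describe the classes and losses that we treat.

**Definition 1** *A class $C$ of subsets of $X$ is* listable *if one can, in polynomial time, test membership in its members and list a representative of every distinct intersection $c\cap S$ for a given finite $S\subseteq X$.*

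A polynomial-time algorithm that finds a consistent member of $C$, or reports that there is none, makes $C$ listable: add the points of $S$ one at a time, keeping the consistent labelings. From now on $C$ is listable and has finite VC dimension $d\ge1$.

**Definition 2** *$F_s$ is the set of hypotheses $x\mapsto\psi(1_{c_1}(x),\dots,1_{c_s}(x))$, where $c_1,\dots,c_s\in C$ and $\psi:\{0,1\}^s\to Y'$ is arbitrary.*

Given $m$ examples, let $S$ be the set of distinct instances among them. For $x\in S$, the *regret* $\mathrm{reg}_x(y')$ is the total loss of decision $y'$ on the examples with instance $x$, minus the least such total. We assume that this minimum is attained.

**Definition 3** *A loss is* admissible *if the constant hypotheses have finite pseudodimension, and one can compute in polynomial time a set $Y_0\subseteq Y'$, together with its (rational) regrets, that has the following property. For every $E\subseteq S$ and $y'\in Y'$, some $y''\in Y_0$ satisfies*

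$$\sum_{x\in E}\mathrm{reg}_x(y'')\le\left(1+\frac1{2m}\right)\sum_{x\in E}\mathrm{reg}_x(y').$$

Every efficiently computable rational loss with $Y'$ finite is admissible. So is absolute loss on $[0,1]$, with $Y_0$ the observed outcomes. For square loss on $[0,1]$, take the mean outcome at each instance, and let $Y_0$ divide the interval between each two means into $2m$ equal parts. If the means in $E$ span a length $\lambda$, the least total regret on $E$ is at least $\lambda^2/4$. Moving to the nearest point of $Y_0$ adds at most $\lambda^2/(16m)$.

Lemma 4 below gives an increasing polynomial $\kappa$, with nonnegative integer coefficients, such that $\mathrm{pdim}(F_s)\le\kappa(s)$. Put $H_i=F_s$ for the largest $s\ge1$ with $\kappa(s)\le i$. If there is no such $s$, let $H_i$ consist of one fixed constant hypothesis. Then $H=(H_i)_{i\ge1}$ is stratified by dimension, and $H_s\subseteq F_s\subseteq H_{\kappa(s)}$.

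Our main result (Theorem 8) is that **for every $0<a<1$, $H$ has a deterministic polynomial-time loose ERM algorithm with bound $p(s)m^a$.** For losses other than zero-one loss we first add the singletons to $C$, which keeps it listable and of finite VC dimension. By (1), for every $\eta>0$ one can therefore compete with $F_s$ in polynomial time using

$$\mathrm{poly}(s)\,(\alpha^2\nu)^{-1-\eta}+O\left((\alpha^2\nu)^{-1}\ln\delta^{-1}\right)$$

examples. Our second result (Theorem 9) removes $\eta$ for binary classification with additive error $\epsilon$. There $\mathrm{poly}(s)\epsilon^{-2}\ln(2/\delta)$ examples suffice, and this dependence on $\epsilon$ is needed even to choose between two constants.

Unless P = NP, the loose algorithm must be allowed both to use extra concepts and to go beyond unions. Let the instances be sets of at most two integers, and let $C$ consist of the sets $c_u=\{x:u\in x\}$, so that $d=2$. Given a graph, label its edges 1.

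- If we add the instance $\emptyset$ with label 0, then $F_s$ contains a consistent hypothesis exactly when the graph has a vertex cover of size at most $s$. So strict minimization over $F_s$ is NP-hard.
- If instead we add each vertex $\{u\}$ with label 0, then the fewest errors made by any union equals the vertex cover number. So matching the best union is NP-hard when the output must be a union, of however many concepts.

## 4. Proof of Results

We use three known theorems and four lemmas. Constants and degrees of polynomials may depend on $C$, $l$ and $a$.

The *cells* of a family $\mathcal B\subseteq C$ in a set $R$ are the classes of points of $R$ that belong to the same members of $\mathcal B$. A *$\mathcal B$-set* is a Boolean combination of members of $\mathcal B$; the empty set and the whole space are included. By Sauer's lemma, $C$ has at most $(n+1)^d$ intersections with a set of $n$ points, and $t$ members of $C$ have at most $(t+1)^{d^*}$ cells. Here we may take $1\le d^*<2^{d+1}$ [1].

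**Theorem 1** *(Haussler [11].) Let $\mu$ be a probability measure and $0<\eta\le1$. A subfamily of $C$ whose distinct members satisfy $\mu(c\triangle c')>\eta$ has at most $e(d+1)(2e/\eta)^d$ members.*

For $\mu$ supported on a given finite set, a maximal such family can be found greedily. We call it an *$\eta$-cover*, since every member of $C$ is within $\eta$ of it. The next two theorems are needed only for Theorem 9.

**Theorem 2** *(Haussler [10], as stated in Theorem 2 of [17], with $\alpha=1/3$.) Consider a class of sets of VC dimension $n\ge1$, a sample of $m$ independent points, and $0<\nu\le1$. Except with probability at most $8\left(\frac{48e}{\nu}\ln\frac{48e}{\nu}\right)^ne^{-\nu m/72}$, the probability and the observed frequency of every set in the class are each at most twice the other plus $\nu$.*

**Theorem 3** *(See [15].) For a class $\Phi$ of real functions put $\hat{\mathcal R}(\Phi)=\mathbf E\sup_{f\in\Phi}\frac1m\sum_i\xi_if(x_i)$, where the $\xi_i$ are independent random signs. For a loss that takes values in $[0,1]$ and is 1-Lipschitz in the decision, with probability at least $0.9$ every $f\in\Phi$ has risk at most its empirical risk plus $2\hat{\mathcal R}(\Phi)+O(m^{-1/2})$. If $\Phi$ is the convex hull of $n$ functions, each satisfying $\sum_if(x_i)^2\le B^2$, then $\hat{\mathcal R}(\Phi)\le B\sqrt{2\ln n}/m$.*

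The first lemma justifies the stratification of Section 3.

**Lemma 4** *For an admissible loss, $\mathrm{pdim}(F_s)$ is bounded by a polynomial in $s$.*

**Proof.** Let $d_0$ be the pseudodimension of the constants, and fix $n$ examples with thresholds. There are at most $(n+1)^{ds}$ ways to choose $s$ concepts on these examples. In each cell, the choice of decision yields at most $(n+1)^{d_0}$ patterns. Shattering thus requires $2^n\le(n+1)^t$ with $t=ds+d_0(s+1)^{d^*}$, so $n=O(t\log 2t)$. □

The next lemma lets many subproblems share one short sequence of improvements. Its device of branching until the candidates are exhausted is related to the container method of Kleitman and Winston [14], and to the vertex guessing of Bhaskara et al. [3].

The setting is abstract. A *state* is a finite sequence of *moves*, and each state of length at most $T$ has a list of available moves. There is a finite set $\Omega$ of *clients*. Client $u$ has a *score* $\phi_u(\sigma)\in\{0,\dots,N\}$ at state $\sigma$, which never decreases when a move is appended.

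A *goal* is a function $g:\Omega\to\{0,\dots,N\}$. We call it *$V$-reachable* if at each state $\sigma$ of length at most $T$ there are at most $V$ available moves, called *good*, with the following property. For each $u$ with $\phi_u(\sigma)<g(u)$, some good move $z$ satisfies

$$g(u)-\phi_u(\sigma z)\le(1-1/V)\,(g(u)-\phi_u(\sigma)).$$

**Lemma 5** *Let $V,q\ge2$ and $k\ge1$ be integers with $q^k>N|\Omega|$, and let $T\ge kq(V\ln N+1)$. One can construct a list $\Sigma$ of states of length at most $T$ such that every $V$-reachable goal $g$ has a sublist $\Sigma_g$, of length at most $V^k$, satisfying*

$$\max_{\sigma\in\Sigma_g}\phi_u(\sigma)\ge g(u)\quad\text{for all }u\in\Omega .$$

*If at most $\Lambda$ moves are available at any state, the construction examines the available moves at no more than $(T+1)(\Lambda+1)^k$ states.*

**Proof.** A *request* is a pair $(u,\tau)$ with $u\in\Omega$ and $\tau\in\{1,\dots,N\}$. Its *deficit* at $\sigma$ is $\tau-\phi_u(\sigma)$. A move *advances* the request if the deficit is positive and the move reduces it to at most $1-1/V$ times its value. Deficits are integers, so a request is advanced at most $V\ln N+1$ times along any sequence of moves.

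For a nonempty set $Z$ of requests, define $\mathrm{Visit}(\sigma,Z)$ as follows.

1. While some available move advances at least $|Z|/q$ requests of $Z$, append it to $\sigma$.
2. Add $\sigma$ to $\Sigma$.
3. For each move $z$ available at $\sigma$, let $Z_z$ be the set of requests in $Z$ that it advances. If $Z_z$ is nonempty, call $\mathrm{Visit}(\sigma,Z_z)$.

Start with the empty state and all requests. Counting advances shows that step 1 appends at most $q(V\ln N+1)$ moves per call. In step 3 we have $|Z_z|<|Z|/q$, so at most $k$ calls are nested. This gives the bounds on length and on work.

Now fix a $V$-reachable goal $g$, and consider the calls reached by branching only on good moves. There are at most $1+V+\dots+V^{k-1}\le V^k$ of them. Let $\Sigma_g$ consist of the states that they add.

A client with $g(u)=0$ is satisfied by any state. Otherwise the request $(u,g(u))$ belongs to the first call. If it belongs to one of our calls and has positive deficit at step 2, then a good move advances it, so it also belongs to one of our calls at the next depth. Since the depth is bounded, its deficit is nonpositive at some state of $\Sigma_g$. □

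We now come to the central step, which is to find a simple set of large weight. Fix $m\ge2$, a set $S$ of at most $m$ instances, and $1\le s\le m$. Put $N=m^4$, and identify $C$ with its list of representatives on $S$.

A *weighting* is a function $w:S\to\mathbb Z$ with $\sum_x|w(x)|\le N$. Write $w(E)$ for its sum over $E\cap S$, and $w|E$ for the weighting that equals $w$ on $E$ and zero elsewhere. Define

$$v(w,\mathcal B)=\max\{w(E):E\text{ is a }\mathcal B\text{-set}\}.$$

The maximum is attained by the union of the cells of positive weight, so it is easy to compute. Taking complements gives

$$v(w,\mathcal B)=w(S)+v(-w,\mathcal B).\tag{2}$$

**Lemma 6** *For each integer $J\ge1$ there are a polynomial $W=W(s)$ and a polynomial-time algorithm with the following behavior. Given a weighting $w$, it returns $\mathcal B\subseteq C$ such that $|\mathcal B|\le\mathrm{poly}(s)\,m^{(2d+2)/J}$ and*

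$$v(w,\mathcal B)\ge v(w,\mathcal T)/W\quad\text{for all }\mathcal T\subseteq C\text{ with }1\le|\mathcal T|\le s .$$

The idea is as follows. Each concept differs from a member of a cover only on a small patch, and we recurse on the patches. Treating each cell of the cover separately would multiply the output size by the number of cells at every level. Lemma 5 allows the cells to share their patches. To use it, we prove a statement about many weightings at once.

**Proof.** Set

$$q=\lceil m^{1/J^2}\rceil,\qquad k=J^2(3J+5),\qquad W_0=1,\qquad W_j=(2sW_{j-1})^k,\qquad W=W_J,$$

$$T=kq\lceil W\ln N+1\rceil,\qquad r=\max\{T+1,\lceil m^{1/J}\rceil\},\qquad K=e(d+1)(2er^2)^d .$$

Since $4m\le m^3$, we have $q^k>N(4m)^J$.

A *menu of width $W'$* for a set $\Omega$ of weightings is a list $\mathcal L$ of subfamilies of $C$ with the following property. For every $\mathcal T$ with $1\le|\mathcal T|\le s$, there is a sublist $\mathcal L_{\mathcal T}$ of length at most $W'$ such that

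$$\sum_{\mathcal B\in\mathcal L_{\mathcal T}}v(w,\mathcal B)\ge v(w,\mathcal T)\quad\text{for all }w\in\Omega.\tag{3}$$

We prove the following by induction on $j=0,\dots,J$.

*Claim. Let $R\subseteq S$ have at most $r^j$ points, and let $\Omega$ consist of at most $(4m)^{J-j}$ weightings that vanish outside $R$. In polynomial time one can construct a menu of width $W_j$ for $\Omega$, each of whose families has at most $(K+1)(T+1)^j-1$ members.*

If $|R|\le1$, the list containing only the empty family suffices. This settles $j=0$. Suppose now that $j\ge1$ and $|R|\ge2$.

*Patches and clients.* Let $\mathcal K$ be an $r^{-2}$-cover for the uniform measure on $R$, so that $|\mathcal K|\le K$. For each $c\in C$ choose a nearest member $\pi c\in\mathcal K$, and define the *patch*

$$P(c)=R\cap(c\triangle\pi c).$$

Then $|P(c)|\le r^{j-2}$. Call the cells of $\mathcal K$ in $R$ *blocks*. Within a block, $P(c)$ coincides with either $c$ or its complement.

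The clients are the weightings $u=w|Q$ and $u=-w|Q$, for $w\in\Omega$ and each block $Q$. Each client is tagged with its block. There are at most $2m|\Omega|$ clients.

*States and scores.* A move is a pair $(c,\mathcal E)$ with $c\in C$ and $\mathcal E\subseteq C$. For a state $\sigma$, let $G(\sigma)$ be the union of the patches $P(c)$ of its moves. Let $\mathcal B(\sigma)$ be the union of $\mathcal K$ with the families $\{c\}\cup\mathcal E$ of its moves.

Call a set *legal* at $\sigma$ if it is contained in $G(\sigma)$ and is a union of cells of $\mathcal B(\sigma)$ in $R$. The score $\phi_u(\sigma)$ is the largest $u$-weight of a legal set. It is attained by the union $A_u$ of the cells inside $G(\sigma)$ that have positive $u$-weight. Legal sets stay legal when a move is appended, so scores never decrease. Since $u$ vanishes outside $R$,

$$\phi_u(\sigma)\le v(u,\mathcal B(\sigma)).\tag{4}$$

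*Available moves.* Let $\sigma$ have length at most $T$. For each $c\in C$, form the weightings

$$u_c^+=u|(P(c)\setminus A_u),\qquad u^-=-u|A_u$$

for all clients $u$. These number at most $(4m)^{J-j+1}$. They vanish outside $G(\sigma)\cup P(c)$, which has at most $(T+1)r^{j-2}\le r^{j-1}$ points. The induction hypothesis therefore gives a menu $\mathcal L^c$ of width $W_{j-1}$ for them. The moves available at $\sigma$ are the pairs $(c,\mathcal E)$ with $\mathcal E\in\mathcal L^c$.

After such a move $z=(c,\mathcal E)$, both $A_u\cup(E\cap P(c))$ and $A_u\setminus E$ are legal for every $\mathcal E$-set $E$. Hence

$$\phi_u(\sigma z)-\phi_u(\sigma)\ge\max\{v(u_c^+,\mathcal E),\,v(u^-,\mathcal E)\}.\tag{5}$$

*Goals.* Fix $\mathcal T$ with $1\le|\mathcal T|\le s$, and let $U=\bigcup_{c\in\mathcal T}P(c)$. For a client $u$ with block $Q$, put

$$g(u)=\max\{u(E):E\text{ is a }\mathcal T\text{-set and }E\cap Q\subseteq U\}.$$

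We show that $g$ is $V$-reachable for $V=2sW_{j-1}$. The good moves are the pairs $(c,\mathcal E)$ with $c\in\mathcal T$ and $\mathcal E\in\mathcal L^c_{\mathcal T}$. There are at most $sW_{j-1}$ of them.

Let $E$ attain $g(u)$. Order $\mathcal T$, and assign each point of $E\cap Q$ to the first $c\in\mathcal T$ whose patch contains it. Within $Q$ these patches coincide with $\mathcal T$-sets. So the part assigned to $c$ has the form $E_c\cap Q\subseteq P(c)$, where $E_c$ is a $\mathcal T$-set. As $u$ vanishes outside $Q$,

$$\begin{aligned}
g(u)-\phi_u(\sigma)&=u(E\setminus A_u)-u(A_u\setminus E)\\
&=\sum_{c\in\mathcal T}u_c^+(E_c)+u^-(S\setminus E)\\
&\le\sum_{c\in\mathcal T}v(u_c^+,\mathcal T)+v(u^-,\mathcal T).
\end{aligned}$$

The last line has at most $2s$ terms. Apply (3) to the largest of them, and then apply (5). This shows that some good move gains at least $(g(u)-\phi_u(\sigma))/V$, as required.

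*The menu.* Since $V\le W$, Lemma 5 applies and gives a list $\Sigma$. We take $\mathcal L$ to be the list of families $\mathcal B(\sigma)$ with $\sigma\in\Sigma$. For $\mathcal L_{\mathcal T}$ we take those with $\sigma\in\Sigma_g$, of which there are at most $V^k=W_j$.

To verify (3), let $w\in\Omega$, let $E$ attain $v(w,\mathcal T)$, and let $Q$ be a block. On $Q\setminus U$, each $c\in\mathcal T$ agrees with $\pi c$, whose indicator is constant on $Q$. Thus $Q\setminus U$ lies within a single cell of $\mathcal T$, and one of two cases holds.

1. $E\cap Q\subseteq U$. For $u=w|Q$ we have $w(E\cap Q)\le g(u)$. By Lemma 5 and (4), this is at most $v(w|Q,\mathcal B(\sigma))$ for some $\sigma\in\Sigma_g$.
2. $Q\setminus E\subseteq U$. For $u=-w|Q$ we have $w(E\cap Q)=w(Q)+u(S\setminus E)\le w(Q)+g(u)$. By Lemma 5, (4) and (2), this too is at most $v(w|Q,\mathcal B(\sigma))$ for some $\sigma\in\Sigma_g$.

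All values of $v$ are nonnegative, so summing over the blocks gives

$$v(w,\mathcal T)\le\sum_{\sigma\in\Sigma_g}\sum_Qv(w|Q,\mathcal B(\sigma))=\sum_{\sigma\in\Sigma_g}v(w,\mathcal B(\sigma)).$$

The equality holds because $\mathcal K\subseteq\mathcal B(\sigma)$. This proves (3).

Each $\mathcal B(\sigma)$ has at most $K+T(K+1)(T+1)^{j-1}\le(K+1)(T+1)^j-1$ members. By induction, polynomially many moves are available at each state. Since $k$ is constant and $T$ is polynomial in $m$, Lemma 5 makes polynomially many recursive calls. This proves the claim.

Finally, apply the claim with $j=J$, $R=S$ and $\Omega=\{w\}$, and return the family in the menu that maximizes $v(w,\cdot)$. The guarantee follows from (3). We have $T=O(Wm^{1/J^2}\log m)$ and $r=O(Wm^{1/J}\log m)$, so the family has size

$$O\left(r^{2d}(T+1)^J\right)\le\mathrm{poly}(s)\,m^{(2d+1)/J}(\log m)^{2d+J}\le\mathrm{poly}(s)\,m^{(2d+2)/J}.\qquad\square$$

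The last lemma removes the approximation factor $W$. It repeatedly overwrites the current hypothesis on a set where this helps, as in the decision-list updates of Tosh and Hsu [16] and Globus-Harris et al. [9].

**Lemma 7** *Fix $a>0$. Suppose that a finite set $Y_0\subseteq Y'$ is given, with integer costs $0\le e_x(y)\le2m^2$ for $x\in S$ and $y\in Y_0$. Put $e(f)=\sum_{x\in S}e_x(f(x))$. In polynomial time one can find a $Y_0$-valued $f\in F_b$, with $b\le\mathrm{poly}(s)m^a$, such that $e(f)\le e(h)$ for all $Y_0$-valued $h\in F_s$.*

**Proof.** Use Lemma 6 with $J\ge(2d+2)/a$, and put $\Gamma=(s+1)^{d^*}$. Start with a constant $f$. In each round, apply Lemma 6 to the weighting

$$w_y(x)=e_x(f(x))-e_x(y)$$

for every $y\in Y_0$, obtaining a family $\mathcal B_y$. Choose $y$ and a $\mathcal B_y$-set $E$ to maximize $w_y(E)$, and set $f$ equal to $y$ on $E$. This lowers $e(f)$ by $w_y(E)\ge0$.

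Let $h$ be a $Y_0$-valued function of the family $\mathcal T$, where $1\le|\mathcal T|\le s$. Then $e(f)-e(h)$ is the sum of $w_{h(Q)}(Q)$ over the at most $\Gamma$ cells $Q$ of $\mathcal T$. If this difference is positive, some $y$ therefore has $v(w_y,\mathcal T)\ge(e(f)-e(h))/\Gamma$. The round then removes at least a fraction $1/(\Gamma W)$ of the difference.

The difference is an integer and is initially at most $N$. It is thus nonpositive after $\lfloor\Gamma W\ln N\rfloor+1$ rounds. Each round adds one family $\mathcal B_y$. Increasing $J$ by one absorbs the factor $\ln N$ in the number of concepts. □

We can now state the main theorem.

**Theorem 8** *Let $C$ be listable and of finite VC dimension, and let $0<a<1$. Suppose either that $l$ is zero-one loss with $Y'$ finite, or that $l$ is admissible and $C$ contains the singletons. Then a deterministic polynomial-time algorithm, given $m$ examples and $1\le s\le m$, returns $f\in F_b$ with $b\le\mathrm{poly}(s)m^a$ and*

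$$\hat{\mathbf r}(f)\le\hat{\mathbf r}(h)\quad\text{for all }h\in F_s .$$

*Consequently $H$ has a polynomial-time loose ERM algorithm with bound $p(s)m^a$, for some polynomial $p$.*

Two comments are in order. The bound on $b$ does not depend on the numerical precision of the losses. To achieve this we cap the costs and pay for rounding with one exact repair, in the spirit of Young's algorithm for $k$-median [18]. On the other hand, the degrees of $p$ and of the running time grow rapidly as $a$ decreases. We do not know whether $m^a$ can be replaced by a power of $\log m$.

**Proof.** If $m=1$, a best constant suffices, so assume $m\ge2$. Comparing empirical risks is the same as comparing the totals $\mathrm{reg}(f)=\sum_{x\in S}\mathrm{reg}_x(f(x))$. For zero-one loss the regrets are integers between 0 and $m$, and Lemma 7 applies directly.

For an admissible loss, fix $h\in F_s$. Applying Definition 3 to each of its cells gives a $Y_0$-valued $h'\in F_s$ with $\mathrm{reg}(h')\le(1+\frac1{2m})\mathrm{reg}(h)$. Let $\gamma$ be the largest regret of $h'$ at a single instance, and let $x_*$ be such an instance. Since $\mathrm{reg}(h')\le m\gamma$,

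$$\mathrm{reg}(h)\ge\mathrm{reg}(h')-\gamma/2.\tag{6}$$

There are polynomially many possible pairs $(x_*,\gamma)$. The algorithm tries them all and keeps the best result, so we may assume that the pair is known.

If $\gamma=0$, apply Lemma 7 with cost 1 for a positive regret and cost 0 otherwise. The result has regret zero.

If $\gamma>0$, put $\theta=\gamma/(2m)$. Let all costs at $x_*$ be zero, and let

$$e_x(y)=\min\{\lceil\mathrm{reg}_x(y)/\theta\rceil,\ 2m^2\}\quad\text{for }x\ne x_* .$$

Lemma 7 returns $f$ with $e(f)\le e(h')\le2m(m-1)$. Hence $f$ never incurs the capped cost $2m^2$, and

$$\sum_{x\ne x_*}\mathrm{reg}_x(f(x))\le\theta\,e(h')\le\mathrm{reg}(h')-\gamma+m\theta=\mathrm{reg}(h')-\gamma/2 .$$

By Definition 3 with $E=\{x_*\}$, some decision in $Y_0$ has zero regret at $x_*$. Give $f$ this value on the singleton $\{x_*\}$. By (6) we now have $\mathrm{reg}(f)\le\mathrm{reg}(h)$, which proves the first assertion.

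For the second, we may take $a$ rational, since decreasing $a$ only strengthens the conclusion. Use the first assertion with exponent $a/\deg\kappa$. Then $\kappa(b)\le p(s)m^a$ for an increasing polynomial $p$ with $p(s)\ge s$.

Given a size bound $i\le m$, choose the largest $s\ge1$ with $p(s)m^a<i+1$. If there is none, return the fixed constant hypothesis. Otherwise $s\le m$, and we return the hypothesis $f$ found above. As $\kappa(b)$ is an integer less than $i+1$, we have $f\in H_{\kappa(b)}\subseteq H_i$. Every $h$ with $p(\mathrm{siz}(h))m^a<i+1$ lies in $H_s\subseteq F_s$, so $\hat{\mathbf r}(f)\le\hat{\mathbf r}(h)$. □

If only the risk matters, the recursion on patches can be carried further, because a small patch contributes little to the sampling error. The following proof combines this observation with chaining, and with the regression and rounding method of Kalai et al. [12].

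**Theorem 9** *Let $C$ be listable and of finite VC dimension, and let $l$ be zero-one loss on $Y=Y'=\{0,1\}$. A polynomial-time algorithm, given $s$, $\epsilon$, $\delta$ and $\mathrm{poly}(s)\epsilon^{-2}\ln(2/\delta)$ examples, returns with confidence $1-\delta$ a hypothesis of risk at most $\inf_{h\in F_s}\mathbf r(h)+\epsilon$.*

**Proof.** We obtain excess risk $\mathrm{poly}(s)/\sqrt m$, with probability at least $1/2$, from three samples of size $m$. Repeating this $O(\ln(2/\delta))$ times and choosing on a hold-out set gives the theorem. We may assume that $m$ exceeds any fixed polynomial in $s$.

Put $\beta=1/(4dd^*)$, and define

$$\eta_0=1,\qquad\eta_1=(2s)^{-8/\beta},\qquad\eta_{j+1}=\eta_j^{1+\beta}\quad(j\ge1).$$

Let $L$ be the least index with $\eta_L\le m^{-2/3}$. Then $L\ge2$, $L=O(\log\log m)$ and $\eta_L\ge m^{-5/6}$. Put also $t_j=s\,(j+2)!$ and $a_j=(2t_j)^j$. For $j\ge1$ we have both $\eta_j\le(2s)^{-8j}$ and $\eta_j\le2^{-(1+\beta)^{j-1}}$, so

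$$a_j=(2s)^j\,((j+2)!)^j=O(\eta_j^{-1/4}).\tag{7}$$

*Regions.* Let $\mu$ be the empirical measure of the first sample. We construct *regions* of levels $0,\dots,L-1$. A region of level $i$ has $\mu$-measure at most $2\eta_i$, and the only region of level 0 is $X$.

Let $R$ be a region of level $i$, and let $i<j\le L$. Theorem 1, applied to $\mu$ conditioned on $R$, gives a family $\mathcal K_j(R)$ of size $O((\eta_i/\eta_j)^d)$ such that every $c\in C$ has a representative $\pi_jc\in\mathcal K_j(R)$ with

$$\mu(R\cap(c\triangle\pi_jc))\le\eta_j .$$

(If $\mu(R)=0$, any one concept will do.) For $i<j<L$, $c'\in\mathcal K_j(R)$ and $c''\in\mathcal K_{j+1}(R)$, declare $R\cap(c'\triangle c'')$ to be a region of level $j$ if its $\mu$-measure is at most $2\eta_j$.

The number $n_j$ of regions of level at most $j$ satisfies $n_j\le n_{j-1}\cdot O(\eta_{j+1}^{-2d})$. The numbers $\ln(1/\eta_j)$ grow geometrically, so $n_j\le\eta_j^{-O(1)}$, which is polynomial in $m$.

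*Features.* A *feature* of level $j$ is a function into $[-1,1]$ that vanishes outside some region $R$ of level $j$ and is constant on each cell of $\mathcal K_{j+1}(R)$ in $R$. The number of these cells is $\mathrm{poly}(s)$ for $j=0$, and $O(\eta_j^{-1/4})$ for $j\ge1$.

Let $\Phi_j$ be the convex hull of the zero function and the features of level $j$, and put $\Phi=\sum_{j<L}a_j\Phi_j$. The algorithm finds $\hat f\in\Phi$ minimizing the average of $|f(x)-y|$ on the second sample. This is a linear program of polynomial size. It has a variable $z_R\ge0$ for each region, with those of level $j$ summing to at most $a_j$, and a value in $[-z_R,z_R]$ for each cell of $R$.

*Approximating $F_s$.* Fix $h\in F_s$ whose risk is within $m^{-1/2}$ of the infimum. A *term* of level $i$ is a product $1_Rf$, where $R$ is a region of level $i$, $f$ is a function of at most $t_i$ concepts, and $|f|\le2^i$. Thus $h$ is a term of level 0.

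Given a term, obtain $f_0$ from $f$ by replacing each of its concepts $c$ with $\pi_{i+1}c$. Then $1_Rf_0$ is $2^i$ times a feature of level $i$. The remainder $1_R(f-f_0)$ is supported on the sets

$$R\cap(\pi_jc\triangle\pi_{j+1}c)\quad(i<j<L)\qquad\text{and}\qquad R\cap(\pi_Lc\triangle c),$$

where $c$ ranges over the concepts of $f$. The former are regions of level $j$. We call the latter *error sets*.

Order these sets by increasing $j$, with the error sets last. Split the remainder by assigning each point to the first set that contains it. The part assigned to a region of level $j$ is the indicator of that region times a function of at most $(j+2)t_i\le t_j$ concepts. It is bounded by $2^{i+1}\le2^j$, so it is a term of level $j$.

Repeat the process on the new terms. A term of level $i$ creates at most $t_i$ terms of each higher level, and at most $t_i$ error sets. By induction there are at most $t_j^{\,j}$ terms of level at most $j$, and at most $t_L^{\,L}$ error sets. Hence $h$ differs from some $f_*\in\Phi$ by a sum of at most $t_L^{\,L}$ functions, each bounded by $2^L$ and supported on an error set.

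*Sampling error.* Every region and error set is an intersection of at most $L$ symmetric differences of concepts. Such sets form a class of VC dimension $O(L\log L)$. Apply Theorem 2, with $\nu=m^{-5/6}$, to each of the first two samples. With probability at least $0.9$, every region of level $j$ then has frequency $O(\eta_j)$ in the second sample, and every error set has frequency $O(\eta_L)$. We assume that this happens.

By (7), the average of $|f_*-h|$ on the second sample is $O(a_L\eta_L)=O(m^{-1/2})$. So the average of $|\hat f(x)-y|$ on that sample is at most $\hat{\mathbf r}(h)+O(m^{-1/2})$. With probability at least $0.9$, Hoeffding's inequality bounds this by $\mathbf r(h)+O(m^{-1/2})$.

The class $\Phi_j$ is generated by the features that take values $\pm1$ on their regions. For $j\ge1$, the logarithm of their number is $O(\eta_j^{-1/4})$, and each has squared norm $O(\eta_jm)$ on the second sample. Theorem 3 and (7) give

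$$\hat{\mathcal R}(\Phi)\le\frac{\mathrm{poly}(s)}{\sqrt m}+\sum_{1\le j<L}O\left(\frac{\eta_j^{-1/4}\,\eta_j^{3/8}}{\sqrt m}\right)\le\frac{\mathrm{poly}(s)}{\sqrt m}.$$

Since $\Phi$ depends only on the first sample, we may apply Theorem 3 to the loss $\min\{1,|f(x)-y|\}$. Except with a further probability $0.1$,

$$\mathbf E\min\{1,|\hat f(x)-y|\}\le\mathbf r(h)+\mathrm{poly}(s)/\sqrt m .$$

For $\theta$ uniform in $(0,1)$, the expected risk of the classifier $1[\hat f(x)>\theta]$ is at most the left side. These classifiers form a nested family. With probability at least $0.9$, choosing the best threshold on the third sample therefore costs only a further $O(m^{-1/2})$. The four failure probabilities total less than $1/2$, which completes the proof. □
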